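# The Reward Inference Hidden in Effective Empowerment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effective empowerment, the information that a human's actions carry about future states, was proposed as a way to assist people without inferring their rewards. We ask how much an assistant must nevertheless learn about an individual's reward in order to raise this objective. Take any finite environment with $n$ states, a reward drawn uniformly from the simplex and scaled to mean one, and any training procedure. Suppose the human's expected regret against the trained assistant is at most $\epsilon$. We prove that if the assistant's policy holds $\mathcal I$ nats about the reward, then the expected effective empowerment is at most
$$2+\log(1+4\mathcal I+10n\epsilon).$$
Beyond the amount supplied by human error, effective empowerment therefore requires exponentially much reward information. The bound does not depend on the horizon or the number of actions. Up to the ceiling $\log n$, some environments attain it within an additive $\log\log(3n/\epsilon)+O(1)$. For fixed $n\ge 2k$ and $\epsilon\to0$, the least information that yields empowerment $\log k$ is $(k-1+o(1))\log(1/\epsilon)$. We also show that in a family of random matrix games with Boltzmann-rational humans, every maximizer of the objective is asymptotically as bad as the worst possible assistant.

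## 1 Introduction

An assistant rarely knows what its user wants. The usual remedy is to infer a reward from the user's behavior [1], which becomes difficult in large environments. Empowerment suggests a way around this step: increase the user's influence over the world and let them decide how to use it [2, 3].

Myers et al. [4] made this idea practical with *effective* empowerment, which measures influence under the policy that the human actually follows. It can be estimated from trajectories, and it has since guided the training of language-model assistants [5]. No reward appears in its definition.

Can the objective also be *optimized* without learning the reward? The human's policy depends on both their reward and the assistant. An assistant that shapes this policy may need to know the reward even though its loss never mentions it.

We answer this question for near-optimal humans, under the uniform reward prior used in [4]. Such a human varies their actions only among options of nearly equal value. To raise effective empowerment, the assistant must make many different futures almost equally good, and this requires knowing how good they are.

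Our main contribution is a quantitative form of this statement for every finite environment and every training procedure (Theorem 1). Once effective empowerment $\mathcal E$ exceeds $\log(1+n\epsilon)$ by a constant, the assistant must hold $\Omega(e^{\mathcal E})$ nats about the reward. We give nearly matching constructions (Theorem 5), and games in which the maximizer uses this information to remove the human's entire advantage over random play (Proposition 6).

## 2 Related Work

**Empowerment for Assistance.** Du et al. [3] trained assistants with a proxy for channel-capacity empowerment. Myers et al. [4] introduced the objective studied here and stated a lower bound on average reward as $\gamma\to1$, which we do not use. Ji et al. [6] show that skill-based empowerment lower bounds adaptation to isotropic random rewards. Other work develops goal-based measures of human power [7] and learning algorithms for assistance games [8].

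The closest work is by Ruiz-Serra, Gavenčiak and Heitzig [9]. They split realized influence into a goal-revealing part and a goal-blind part, and observe that the second vanishes when goals are pursued deterministically. This observation is a qualitative precursor of our result. To our knowledge, no earlier work bounds effective empowerment by the human's regret and the assistant's information.

**What Policies Must Know.** Capable policies can be shown to encode information about their environment's dynamics [10, 11]. We bound the information that one agent's policy must encode about another agent's preferences.

**Isolation Lemmas.** A random linear objective rarely has several nearly optimal solutions in a fixed combinatorial family [12, 13, 14]. Theorem 3 is a result of this kind for stochastic control, with solutions counted by mutual information.

Our proof borrows the Barber–Agakov bound [15], hindsight action distributions [16], a change of variables from optimal transport [17], and a change of measure from adaptive data analysis [18]. Lemma 7 is a robust sequential version of the classical fact that a channel's capacity is at most the logarithm of its rank.

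## 3 The Information Cost of Empowerment

### 3.1 Preliminaries

A human and an assistant act simultaneously in an MDP with $n\ge2$ states, finite action sets $\mathcal A_H,\mathcal A_R$, and discount $\gamma\in(0,1)$. Write $a_t$ for the human's action and $h_t=(s_0,a_0,\dots,a_{t-1},s_t)$ for the history. The policies $\pi_H$ and $\pi_R$ may be randomized and history-dependent. All logarithms are natural.

**Effective Empowerment.** Let $s_t^+=s_{t+K}$, where $K$ is independent of the trajectory and $\Pr(K=k)=(1-\gamma)\gamma^{k-1}$ for $k\ge1$. The objective of [4] is
$$\mathcal E(\pi_H,\pi_R)=\sum_{t\ge0}\gamma^t\,I(a_t;s_t^+\mid h_t).\tag{1}$$
For Markov policies, conditioning on $h_t$ is the same as conditioning on $s_t$. Starting $K$ at zero instead mixes every action's future with a common point mass. This can only decrease (1), so our upper bounds cover both conventions.

**Return and Regret.** Let $\rho$ be the law of $s_0^+$. For a reward $r\in\mathbb R^n$, the normalized return is $J_r(\pi_H,\pi_R)=\langle r,\rho\rangle$. The human's regret is
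$$\mathrm{Reg}_r(\pi_H,\pi_R)=\sup_{\pi}J_r(\pi,\pi_R)-J_r(\pi_H,\pi_R).$$

**Training.** A *training outcome* is any jointly distributed triple $(r,\pi_R,\pi_H)$. It consists of the reward, the assistant produced by training, and the policy that the human follows with that assistant. We study
$$\bar{\mathcal E}=\mathbb E\,\mathcal E(\pi_H,\pi_R)\qquad\text{and}\qquad\mathcal I=I(r;\pi_R).$$
As in the algorithm of [4], empowerment is computed for one human's policy. We then average over training outcomes. The quantity $\mathcal I$ counts all reward information in the assistant's policy, whether or not training builds a reward model.

### 3.2 Intuition and Geometry of Indifference

Consider a single choice among $k$ actions whose future distributions $\rho_1,\dots,\rho_k$ have disjoint supports. Effective empowerment is $\log k$ when the human chooses uniformly. This choice is nearly optimal only if
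$$\langle r,\rho_1\rangle\approx\dots\approx\langle r,\rho_k\rangle .$$
So the polytope of achievable futures must have a $(k-1)$-dimensional face nearly perpendicular to $r$. Satisfying these $k-1$ equations to accuracy $\epsilon$ should cost about $(k-1)\log(1/\epsilon)$ nats.

The general case is harder for two reasons. Influence may be spread over arbitrarily many decisions separated by chance events. The polytope may also have arbitrarily many faces, so a union bound over them fails. Indeed, a large enough menu produces some near-ties with no knowledge of $r$ (Theorem 5(b)).

### 3.3 Relating Empowerment to Reward Inference

Our first assumption is the skill-coverage prior of [4], up to a positive affine rescaling.

**Assumption 1 (Uniform Prior).** The reward $r$ is uniform on $\mathcal D=\{r\ge0:\sum_s r(s)=n\}$.

Each $r(s)$ then has mean $1$ and variance $(n-1)/(n+1)$, which sets the scale for regret.

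**Assumption 2 (Near-Optimality).** For some $\epsilon>0$, we have $\mathbb E\,\mathrm{Reg}_r(\pi_H,\pi_R)\le\epsilon$.

We assume nothing about the form of the human's errors. For example, a Boltzmann-rational human with coefficient $\beta$ loses at most $\log|\mathcal A_H|/\beta$ in value per step, and so satisfies Assumption 2 with $\epsilon=\log|\mathcal A_H|/(\gamma\beta)$.

**Theorem 1.** *Under Assumptions 1 and 2, in every environment,*
$$\bar{\mathcal E}\le 2+\log(1+4\mathcal I+10n\epsilon).\tag{2}$$
*Moreover, if $\bar{\mathcal E}\ge\log(1+d)+4\delta$ for some $d>0$ and $\delta\in(0,\frac14]$, then*
$$\mathcal I\ge d\,\log\frac{\delta^5 d}{e\,n\epsilon}.\tag{3}$$

The proof is in Appendix A. One consequence is a lower bound on the amount of interaction, even for a learner that knows the dynamics.

**Corollary 2.** *Under Assumptions 1 and 2, suppose $\pi_R$ is computed from a transcript containing $m$ human actions, and every other entry is conditionally independent of $r$ given the earlier entries. If $\bar{\mathcal E}\ge3+\log(1+10n\epsilon)$, then*
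$$m\log|\mathcal A_H|\ \ge\ \mathcal I\ \ge\ e^{\bar{\mathcal E}}/50 .$$

*Proof.* The first inequality follows from data processing and the chain rule. For the second, (2) gives $4\mathcal I\ge(e^{-2}-e^{-3})e^{\bar{\mathcal E}}$. ∎

Theorem 1 rests on the fact that any one assistant can empower a near-optimal human for only a few rewards. Fix $\tau>0$ and a nonempty set $\mathcal P$ of assistants. Let $J^*_{\mathcal P}(r)$ be the supremum of $J_r$ over all $\pi_H$ and all $\pi_R\in\mathcal P$, and define
$$\Gamma(r)=\sup_{\pi_H,\ \pi_R\in\mathcal P}\Bigl[\mathcal E(\pi_H,\pi_R)-\frac{J^*_{\mathcal P}(r)-J_r(\pi_H,\pi_R)}{\tau}\Bigr].$$
Call $(c,\alpha,\zeta)$ *admissible* if it equals $(1,4,\frac34)$, or equals $(3\delta,1,\delta^4)$ for some $\delta\in(0,\frac14]$.

**Theorem 3 (Isolation).** *Under Assumption 1, let $(c,\alpha,\zeta)$ be admissible and put $N(r)=(e^{\Gamma(r)-c}-1)/\alpha$. Then for all $z\ge1$,*
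$$\mathbb E\,z^{N(r)}\le\exp\bigl((z-1)\,n\tau/\zeta\bigr).\tag{4}$$

The right side is the generating function of a Poisson variable. In particular, fix one assistant and consider the rewards for which some human policy has regret at most $\epsilon$ and empowerment at least $\log(1+d)+4\delta$. Markov's inequality, with $\tau=\epsilon/\delta$ and $z=1+\delta^5d/(n\epsilon)$, bounds their prior probability by $(en\epsilon/(\delta^5d))^d$.

Taking $\mathcal P$ to be all assistants shows that empowerment also costs reward, however well informed the assistant is.

**Corollary 4.** *Under Assumption 1, let $\epsilon_{\rm team}$ be the expected gap between $J_r(\pi_H,\pi_R)$ and the best return of any pair of policies. For every training outcome and every $\delta\in(0,\frac14]$,*
$$\epsilon_{\rm team}\ge\delta^5\bigl(e^{\bar{\mathcal E}-4\delta}-1\bigr)/n .$$

**Pooled Empowerment.** One can also average over rewards *inside* the mutual information, as parts of the analysis in [4] do. Suppose $\pi_H$ is a function of $(r,\pi_R)$. As in the decomposition of [9], the chain rule gives
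$$\sum_t\gamma^tI(a_t;s_t^+\mid h_t,\pi_R)\le\sum_t\gamma^tI(a_t;r\mid h_t,\pi_R)+\bar{\mathcal E}.\tag{5}$$
The pooled objective can be large when $\mathcal I=0$. However, it exceeds the bound (2) by at most the reward information that the human's actions reveal during the episode.

## 4 Attaining and Maximizing Empowerment

### 4.1 Is the exchange rate tight?

In a *relay environment* there is one start state, and the other $n-1$ states are absorbing. The human's action is a message. The assistant's action is a map from messages to absorbing states, so by randomizing it can attach any lottery to each message.

**Theorem 5.** *Under Assumption 1, let $\epsilon\in(0,1]$ and let $k\ge2$ be an integer.*

*(a) If $n\ge2k$, some relay environment has a training outcome with expected regret at most $\epsilon$, $\bar{\mathcal E}=\log k$, and $\mathcal I\le(k-1)\log(36/\epsilon)$.*

*(b) If $n>mk$ for an integer $m\ge1$, some relay environment has a training outcome with expected regret at most $3\log(k)/m$, $\bar{\mathcal E}\ge\log k-2$, and $\mathcal I=0$.*

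*(c) Let $\mathcal E^*$ be the supremum of $\bar{\mathcal E}$ over all $n$-state environments and training outcomes with $\mathcal I\le B$ and expected regret at most $\epsilon$. Put $\Lambda=\log\min\{n,\,1+B+n\epsilon\}$. Then, with absolute constants,*
$$\Lambda-\log\log(3n/\epsilon)-O(1)\ \le\ \mathcal E^*\ \le\ \Lambda+O(1).$$

Together, (a) and (3) determine the leading constant. Fix $n\ge2k$, and let $\epsilon\to0$ and then $\delta\to0$. The least information that achieves empowerment $\log k$, over all $n$-state environments, is
$$(k-1+o(1))\log(1/\epsilon).$$
When $n=2k$ and $\epsilon$ is below an absolute constant, this least information is $\Theta(n\log(1/\epsilon))$. That is the order needed to describe the whole reward to accuracy $\epsilon$.

Optimal *assistance* can need far less. A relay assistant that delivers whichever state the human names is optimal for every reward and has $\mathcal I=0$. In any environment, some optimal team is stationary and deterministic, so $n\log|\mathcal A_R|$ nats suffice regardless of $\epsilon$.

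### 4.2 Does the inferred information benefit the human?

Consider a *matrix environment* with $k$ human actions and $10k$ assistant actions. From the start state, each joint action $(a,b)$ leads to its own absorbing state. When the assistant plays a mixture $w$, a Boltzmann-rational human plays $\pi_H(a)\propto\exp(\beta\sum_bw_br(a,b))$.

**Proposition 6.** *Under Assumption 1, with probability $1-O(1/k)$, the following hold for all $\beta>0$.*

1. *Every mixture that maximizes $\mathcal E$, taking the human's response into account, makes the human act uniformly at random and gives $J_r\le1+O(\sqrt{\log k/k})$.*
2. *Every mixture gives $J_r\ge1-O(\sqrt{\log k/k})$.*

*In contrast, an assistant that always plays its first action gives an expected return tending to $\sum_{i\le k}1/i>\log k$ as $\beta\to\infty$.*

The maximizer is an equalizing strategy, familiar from zero-sum games. The human's action always changes the outcome, but never changes their expected reward. The proofs for this section are in Appendix B.

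## 5 Discussion

Under a uniform prior and with a near-optimal human, effective empowerment is limited by two resources: the human's mistakes and the assistant's knowledge of their reward. Omitting the reward from the objective therefore does not remove the need to learn it.

**Limitations.** The bound is informative only when $\epsilon$ is small. A fixed behavior-cloned human, as in some experiments of [4], need not be in this regime. We study the objective (1), rather than estimators that also condition on the assistant's simultaneous action. Channel-capacity empowerment does not depend on the human's policy and is not subject to our bound.

The prior also matters. For another prior $\nu$ on $\mathcal D$, the same proof gives Theorem 1 with $\mathcal I$ replaced by $\mathcal I+D_{\rm KL}(\nu\|\mathrm{Unif}(\mathcal D))$. If rewards depend only on a feature $\varphi(s)$ with $n$ values, the proof bounds influence over $\varphi(s^+)$. It says nothing about influence over features known to be irrelevant. Finally, the construction in Theorem 5(b) may use exponentially many messages.

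**Safety risks.** An assistant can raise effective empowerment by making a person's preferred options worse until they are indifferent. Proposition 6 shows that exact maximization can do this. A rising empowerment score should therefore be checked against an independent measure of the person's outcomes.

## A Theoretical Analysis of the Information Cost

We first show that high empowerment requires influence in many directions. These directions then force a convex function of the reward to be strongly curved. Finally, a volume argument shows that such curvature is rare.

### A.1 Episode Trees

We work in a finite rooted tree whose internal nodes are *human nodes* or *chance nodes*, and whose leaves have labels in $\{1,\dots,n\}$. A human policy $\pi$ and the chance probabilities generate a path $v_0,v_1,\dots$ with law $P$ and final label $Y$.

Let $M_j\in\mathbb R^n$ be the conditional law of $Y$ given $v_j$. This martingale starts at the law $\rho$ of $Y$ and ends at the basis vector $e_Y$. Put $\Delta_j=M_{j+1}-M_j$, and let $\mathcal H$ be the set of indices $j$ for which $v_j$ is a human node. Define
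$$\ell=\sum_{j\in\mathcal H}\log\frac{M_{j+1}(Y)}{M_j(Y)},\qquad\mathcal E=\mathbb E\,\ell,\qquad C=\mathbb E\sum_{j\in\mathcal H}\Delta_j\Delta_j^\top .$$
Equivalently, $\mathcal E$ is the expected decrease in the entropy of $M_j$ over the human's steps. Thus $0\le\mathcal E\le\log n$, and $\mathcal E$ is continuous in the policy and the chance probabilities.

To obtain a tree from the MDP, absorb the assistant into the chance nodes. After each transition, stop with probability $1-\gamma$ and use the current state as the label. Stop for certain at time $T$.

The human acts at time $t<T$ with probability $\gamma^t$. Given $h_t$ or $(h_t,a_t)$, the label then has the law of $s_{\min(t+K,T)}$, which is within total variation $\gamma^{T-t}$ of the law of $s_t^+$. Entropy is bounded and uniformly continuous on the simplex. Hence the tree's $\mathcal E$ and $\rho$ converge to those of the MDP as $T\to\infty$, uniformly over both policies.

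### A.2 Connecting Empowerment to Dimension

For $x>0$, define the effective dimension $\dim_x(C)=\operatorname{tr}[C(C+x\,\mathrm{Id})^{-1}]$.

**Lemma 7.** *For every tree, every policy, and every admissible $(c,\alpha,\zeta)$,*
$$e^{\mathcal E-c}\le1+\alpha\dim_{\zeta/n}(C).$$

*Proof.* We build a stochastic matrix whose trace is nearly $e^{\mathcal E}$ or larger, and then bound that trace using $C$. Fix $\kappa,\eta>0$ and $\theta\in(0,1)$.

**Step 1: the matrix.** Let $\mu$ be a strictly positive probability vector. For each label $y$, define a process by $Z_0(y)=\mu_y$. It is unchanged at chance steps. At a human step, set
$$W_j(y)=\min\{\kappa,\ Z_j(y)/M_j(y)\},\qquad Z_{j+1}(y)=Z_j(y)+W_j(y)\Delta_j(y),$$
with $W_j(y)=0$ if $M_j(y)=0$. Since $W_j(y)M_j(y)\le Z_j(y)$, we have
$$Z_{j+1}(y)\ge W_j(y)M_{j+1}(y)\ge0.\tag{6}$$
So $Z_j(y)$ is a nonnegative martingale. Write $Z(y)$ for its final value, and define the row-stochastic matrix
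$$G_{yy'}=\mathbb E\bigl[Z(y)\mathbf 1\{Y=y'\}\bigr]/\mu_y .$$
Let $D=\operatorname{diag}(\mu)$, and regard $W_j$ as a diagonal matrix. Orthogonality of martingale increments gives
$$D(G-\mathbf 1\rho^\top)=\mathbb E\sum_{j\in\mathcal H}W_j\Delta_j\Delta_j^\top.\tag{7}$$

The matrix $G$ depends continuously on $\mu$. Apply Brouwer's theorem on the set of probability vectors with all entries at least $\theta/n$. It gives a $\mu$ with $\mu=(1-\theta)G^\top\mu+\theta\mathbf 1/n$, which we fix from now on.

For this choice, $G^\top\mu\le\mu/(1-\theta)$ entrywise. Jensen's inequality therefore gives $\sum_y\mu_y(Gf)_y^2\le(1-\theta)^{-1}\sum_y\mu_yf_y^2$ for every $f$. That is,
$$\|D^{1/2}GD^{-1/2}\|_{\rm op}\le(1-\theta)^{-1/2}.\tag{8}$$

**Step 2: the trace is large.** Fix $y$ with $\rho_y>0$ and condition on $Y=y$. Then $M_j(y)>0$ along the path. Define
$$L_j=\prod_{i\in\mathcal H,\ i<j}\frac{M_{i+1}(y)}{M_i(y)},\qquad V_j=\frac{\mu_yL_j}{M_j(y)},\qquad U_j=\max\Bigl\{1,\ \max_{i\le j}\frac{V_i}{\kappa}\Bigr\}.$$

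We claim that $Z_j(y)\ge\mu_yL_j/U_j$. This holds at $j=0$. It is preserved at chance steps, where $Z$ and $L$ are unchanged and $U$ cannot decrease. At a human step, $V_{j+1}=V_j$ and $U_{j+1}=U_j$, and the induction hypothesis gives
$$W_j(y)\ge\min\{\kappa,V_j/U_j\}=V_j/U_j.$$
The claim at $j+1$ now follows from (6).

Under the conditioning, a chance transition of probability $p(v'\mid v)$ has probability $p(v'\mid v)\Pr(Y=y\mid v')/\Pr(Y=y\mid v)$. So $V_j$ is a nonnegative supermartingale starting at $\mu_y/\rho_y$. Let $U$ be the final value of $U_j$. The maximal inequality gives
$$\Pr(\log U>x\mid Y=y)\le\frac{\mu_y}{\kappa\rho_y}e^{-x}\qquad(x\ge0).$$
Integrating over $x$ and averaging over $y$ yields $\mathbb E\log U\le1/\kappa$. By the claim and Jensen's inequality,
$$\operatorname{tr}G=\mathbb E\frac{Z(Y)}{\mu_Y}\ge\exp\mathbb E[\ell-\log U]\ge e^{\mathcal E-1/\kappa}.\tag{9}$$

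**Step 3: the trace is bounded by dimension.** Put $\xi_j=D^{-1/2}\Delta_j$, and define
$$\tilde C=\mathbb E\sum_{j\in\mathcal H}\xi_j\xi_j^\top,\qquad A=\mathbb E\sum_{j\in\mathcal H}W_j\xi_j\xi_j^\top,\qquad\Pi=\tilde C(\tilde C+\eta\,\mathrm{Id})^{-1}.$$
Let $p=\operatorname{tr}\Pi$ and $g=\operatorname{tr}A\ge0$. By (7), $A=D^{1/2}(G-\mathbf 1\rho^\top)D^{-1/2}$, so $g=\operatorname{tr}G-1$.

Every $\xi_j$ is orthogonal to $D^{1/2}\mathbf 1$, so $\Pi D^{1/2}\mathbf 1=0$. Since $\Pi\succeq0$, (8) gives
$$\operatorname{tr}(\Pi A)=\operatorname{tr}(\Pi D^{1/2}GD^{-1/2})\le p(1-\theta)^{-1/2}.$$

For the remaining part of the trace, note that $\|W_j\xi_j\|^2\le\kappa\,\xi_j^\top W_j\xi_j$ and $(\mathrm{Id}-\Pi)^2\tilde C\preceq\eta\Pi$. By Cauchy–Schwarz,
$$\operatorname{tr}\bigl((\mathrm{Id}-\Pi)A\bigr)=\mathbb E\sum_{j\in\mathcal H}\bigl\langle(\mathrm{Id}-\Pi)\xi_j,\ W_j\xi_j\bigr\rangle\le\sqrt{\eta p}\,\sqrt{\kappa g}.$$
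Adding the two parts gives
$$g\le p(1-\theta)^{-1/2}+\sqrt{\kappa\eta\,pg}.\tag{10}$$
Also, $D\succeq(\theta/n)\mathrm{Id}$ implies
$$p=\operatorname{tr}[C(C+\eta D)^{-1}]\le\dim_{\eta\theta/n}(C).$$

**Step 4: parameters.** Take $(\kappa,\eta,\theta)=(1,1,\frac34)$. Then (10) reads $g\le2p+\sqrt{pg}$, so $g\le4p$. With (9), this proves the first admissible case.

For the second, take $(\kappa,\eta,\theta)=(1/\delta,\delta^3,\delta)$. Either $g\le p$, or (10) gives $g\le p(1-\delta)^{-1/2}+\delta g$. In both cases, $g\le(1-\delta)^{-3/2}p\le e^{2\delta}p$, using $\delta\le\frac14$. Then (9) gives $e^{\mathcal E-\delta}\le e^{2\delta}(1+p)$. ∎

### A.3 Connecting Dimension to Curvature

Fix a tree and a nonempty compact family of assignments of chance probabilities. For $r\in\mathbb R^n$, define
$$F(r)=\max\bigl\{\langle r,\rho\rangle+\tau\mathcal E\bigr\},$$
where the maximum is over human policies and this family. The maximizer is only a device for the proof, and need not resemble the actual human.

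The function $F$ is convex, its subgradients are probability vectors, and $F(r+x\mathbf 1)=F(r)+x$. Alexandrov's theorem [19, §6.4] states that a convex function on $\mathbb R^n$ has a second-order Taylor expansion at almost every point. Call these points *regular*. For $F$ they form a set invariant under translation along $\mathbf 1$, so almost every point of $\mathcal D$ is regular.

**Lemma 8.** *If $r$ is regular and $C$ is the matrix of a maximizer at $r$, then $\nabla^2F(r)\succeq C/\tau$.*

*Proof.* Let $\pi,P,\rho,\ell,\mathcal E$ refer to the maximizer. Fix $u\in\mathbb R^n$ and put $X=\sum_{j\in\mathcal H}\langle u,\Delta_j\rangle$. Then
$$\mathbb EX=0,\qquad\mathbb EX^2=u^\top Cu,\qquad\mathbb E[Xe_Y]=Cu.$$
For small $|t|$, the measure $P_t=(1+tX)P$ is a probability law with the same support as $P$. Its density martingale does not move at chance steps. So $P_t$ is generated by another human policy $\pi_t$ with the same chance probabilities. Its label law is $\rho+tCu$.

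Let $q(a\mid v,y)$ be the conditional probability under $P$ of action $a$ at node $v$, given $Y=y$. Define $q_t$ likewise under $P_t$. Bayes' rule gives $\ell=\sum_{j\in\mathcal H}\log(q/\pi)$, with both terms evaluated along the path. By nonnegativity of relative entropy,
$$\mathcal E(\pi_t)=\mathbb E_{P_t}\sum_{j\in\mathcal H}\log\frac{q_t}{\pi_t}\ \ge\ \mathbb E_{P_t}\sum_{j\in\mathcal H}\log\frac{q}{\pi_t}=\mathbb E_{P_t}\ell-D_{\rm KL}(P_t\|P).$$
The right side equals $\mathcal E+t\,\mathbb E[X\ell]-\frac12t^2u^\top Cu+O(|t|^3)$.

Now use $\pi_t$ as a candidate in the maximum defining $F(r+t\tau u)$. For a constant $b$ independent of $t$, this gives
$$F(r+t\tau u)\ge F(r)+tb+\tfrac12\tau t^2u^\top Cu-O(|t|^3).$$
Add the inequalities for $t$ and $-t$, divide by $t^2$, and let $t\to0$. The result is $\tau^2u^\top\nabla^2F(r)u\ge\tau u^\top Cu$. ∎

**Lemma 9.** *For $r$ uniform on $\mathcal D$ and every $\lambda\ge0$,*
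$$\mathbb E\det\bigl(\mathrm{Id}+\lambda\nabla^2F(r)\bigr)\le e^\lambda .$$

*Proof.* Let $F_\sigma$ be the convolution of $F$ with a smooth, compactly supported probability density at scale $\sigma$. It is smooth and convex, and its gradients are probability vectors. Therefore
$$r\longmapsto\frac{r+\lambda\nabla F_\sigma(r)}{1+\lambda/n}$$
maps $\mathcal D$ into $\mathcal D$. This map is injective because $\nabla F_\sigma$ is monotone.

Since $\nabla^2F_\sigma\mathbf 1=0$, its Jacobian on $\mathcal D$ is $(1+\lambda/n)^{-(n-1)}\det(\mathrm{Id}+\lambda\nabla^2F_\sigma)$. Its image has volume at most that of $\mathcal D$, so
$$\mathbb E\det(\mathrm{Id}+\lambda\nabla^2F_\sigma)\le(1+\lambda/n)^{n-1}\le e^\lambda .$$
At a regular point, substituting the Taylor expansion into the convolution shows that $\nabla^2F_\sigma\to\nabla^2F$ as $\sigma\to0$. Fatou's lemma completes the proof. ∎

### A.4 Proofs of the Main Results

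*Proof of Theorem 3.* By the uniform convergence in Section A.1, it suffices to prove (4) in each finite tree. Replace the chance probabilities induced by $\mathcal P$ with their closure. By continuity this does not change $\Gamma$, and $\Gamma=(F-J^*_{\mathcal P})/\tau$.

Fix a regular $r$ and a maximizer defining $F(r)$. Its return is at most $J^*_{\mathcal P}(r)$, so its empowerment is at least $\Gamma(r)$. Lemma 7 gives $\dim_x(C)\ge N(r)$, where $x=\zeta/n$.

Set $\lambda=(z-1)\tau/x$. For each eigenvalue $\omega$ of $C$, concavity of the logarithm gives
$$\log\Bigl(1+\frac{\lambda\omega}{\tau}\Bigr)\ge\log\Bigl(1+(z-1)\frac{\omega}{\omega+x}\Bigr)\ge\frac{\omega}{\omega+x}\log z .$$
Summing over eigenvalues and applying Lemma 8, we obtain
$$z^{N(r)}\le\det(\mathrm{Id}+\lambda C/\tau)\le\det\bigl(\mathrm{Id}+\lambda\nabla^2F(r)\bigr).$$
Take expectations and apply Lemma 9. ∎

*Proof of Theorem 1.* Define $\Gamma$ and $N$ with $\mathcal P=\{\pi_R\}$. They are bounded and jointly continuous in $(r,\pi_R)$, being uniform limits of their finite-tree versions.

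We use the Donsker–Varadhan inequality $\mathbb E_Qf\le D_{\rm KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^f$. Let $Q$ be the joint law of $(r,\pi_R)$, let $Q_0$ be the product of its marginals, and let $f=N\log z$. By Theorem 3,
$$\mathbb E[N]\log z\le\mathcal I+(z-1)n\tau/\zeta.\tag{11}$$
The actual human policy is a candidate in the definition of $\Gamma$. Hence $\mathbb E\,\Gamma\ge\bar{\mathcal E}-\epsilon/\tau$, and Jensen's inequality gives
$$\mathbb E[N]\ge\bigl(e^{\bar{\mathcal E}-\epsilon/\tau-c}-1\bigr)/\alpha.\tag{12}$$

For (2), take $(c,\alpha,\zeta)=(1,4,\frac34)$, $\tau=\epsilon$ and $z=e$. Then
$$e^{\bar{\mathcal E}-2}\le1+4\mathcal I+\tfrac{16}{3}(e-1)n\epsilon\le 1+4\mathcal I+10n\epsilon .$$

For (3), take $(c,\alpha,\zeta)=(3\delta,1,\delta^4)$, $\tau=\epsilon/\delta$ and $z=1+\delta^5d/(n\epsilon)$. Then (12) gives $\mathbb E[N]\ge d$, and (11) gives $\mathcal I\ge d\log z-d$. ∎

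*Proof of Corollary 4.* Let $\mathcal P$ contain all assistants. Letting $z\downarrow1$ in (4) gives $\mathbb E[N]\le n\tau/\zeta$. Inequality (12) now holds for every $\epsilon>\epsilon_{\rm team}$. Take the parameters $(3\delta,1,\delta^4)$ and $\tau=\epsilon/\delta$, and let $\epsilon\downarrow\epsilon_{\rm team}$. ∎

## B Analysis of the Constructions

In these environments only the first step matters, so $\mathcal E=I(a_0;s_1)$ and $J_r=\mathbb E\,r(s_1)$.

We write $r=X/\bar X$, where the $X_s$ are independent unit exponentials and $\bar X$ is their average. The variables $r$ and $\bar X$ are independent, so $\mathbb E[X\mid r]=r$. Consequently, $\mathbb Ef(r)\le\mathbb Ef(X)$ for convex $f$.

*Proof of Theorem 5(a).* Use $k$ messages and $2k-1$ fixed absorbing states. Their rewards are almost surely distinct. Let $y$ be the state with the median reward. List the states above the median as $u_1,\dots,u_{k-1}$ and those below it as $l_1,\dots,l_{k-1}$, each in order of index.

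Choose $p_i\in(0,1)$ so that $p_ir(u_i)+(1-p_i)r(l_i)=r(y)$. Round it down to a multiple $\hat p_i$ of $1/Q$, where $Q=\lceil2/\epsilon\rceil\le3/\epsilon$. Message $i<k$ leads to $u_i$ with probability $\hat p_i$ and to $l_i$ otherwise. Message $k$ leads to $y$.

Let the human choose uniformly. The lotteries have disjoint supports, so $\mathcal E=\log k$. Message $k$ is optimal, and the regret is at most $\sum_ir(u_i)/(kQ)$. Its expectation is at most $(2k-1)/(kQ)\le\epsilon$.

The number of possible assistants is at most
$$(2k-1)\binom{2k-2}{k-1}Q^{k-1}\le(12Q)^{k-1}\le(36/\epsilon)^{k-1}.$$
The logarithm of this number bounds $\mathcal I$. ∎

*Proof of Theorem 5(b).* Arrange $mk$ absorbing states in $m$ rows of length $k$. A *word* $x\in\{1,\dots,k\}^m$ denotes the uniform lottery on the states $(i,x_i)$, $i\le m$. Its value is $\frac1m\sum_ir(i,x_i)$.

Let $f(j)$ be the expected maximum value among $k^j$ independent uniform words, with the expectation also taken over $r$. Then $f(0)=1$. Jensen's inequality and $\mathbb Ee^{X_s/2}=2$ give $e^{mf(j)/2}\le k^j2^m$.

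Put $j_*=\lceil m/\log k\rceil$. By telescoping, some $j\in\{1,\dots,j_*\}$ satisfies
$$f(j)-f(j-1)\le\frac{2\log k}{m}+\frac{2\log2-1}{j_*}\le\frac{3\log k}{m}.$$
Use $k^j$ messages. Training attaches an independent uniform word to each one, without observing $r$, so $\mathcal I=0$.

Split the messages into $k$ equal groups. The human chooses a group uniformly and sends its best message, breaking ties by index. The expected regret is exactly $f(j)-f(j-1)$.

Now condition on $r$. The $k$ winning words are independent and identically distributed. Each word has probability at most $k^{j-1}k^{-m}\le e^mk^{-m}$ of winning a given group. So the winner's entropy is at least $m(\log k-1)$. By subadditivity, its coordinate laws $p_i$ satisfy $\frac1m\sum_iH(p_i)\ge\log k-1$.

Let $\hat p_i$ be the empirical law of coordinate $i$ among the $k$ winners. The outcome's row is independent of the message, and its column is determined by the row and the message. Hence $\mathcal E=\frac1m\sum_iH(\hat p_i)$. Finally, still conditioning on $r$,
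$$H(p_i)-\mathbb EH(\hat p_i)=\mathbb ED_{\rm KL}(\hat p_i\|p_i)\le\mathbb E\chi^2(\hat p_i\|p_i)\le\frac{k-1}{k}.$$
Thus $\bar{\mathcal E}\ge\log k-2$. ∎

*Proof of Theorem 5(c).* The upper bound follows from (2) and $\mathcal E\le\log n$. For the lower bound, put $m=\lceil3\log(n)/\epsilon\rceil$ and
$$k_1=\min\Bigl\{\lfloor n/2\rfloor,\ 1+\Bigl\lfloor\frac{B}{\log(36/\epsilon)}\Bigr\rfloor\Bigr\},\qquad k_2=\max\Bigl\{1,\Bigl\lfloor\frac{n-1}{m}\Bigr\rfloor\Bigr\}.$$
Apply (a) with $k_1$ and (b) with $k_2$. When either equals $1$, use $\mathcal E^*\ge0$ instead. This gives $\mathcal E^*\ge\log\max\{k_1,k_2\}-2$, and $\max\{k_1,k_2\}=\Omega\bigl(e^\Lambda/\log(3n/\epsilon)\bigr)$. ∎

*Proof of Proposition 6.* The outcome reveals the human's action, so $\mathcal E=H(\pi_H)$. For every $\beta>0$, this equals its maximum possible value $\log k$ exactly when $\sum_bw_br(a,b)$ does not depend on $a$. Call such a mixture $w$ an *equalizer*.

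Project the $10k$ columns of $(X(a,b))$ onto $\mathbf 1^\perp\subset\mathbb R^k$. The projections are independent, with a common centered log-concave density in dimension $k-1$. An equalizer exists if their convex hull contains the origin.

If it does not, the cone they generate almost surely has a facet spanned by $k-2$ of them, and all the others lie on one side of that facet. For a log-concave density, each half-space bounded by a hyperplane through the mean has probability between $1/e$ and $1-1/e$ [20]. A union bound shows that an equalizer fails to exist with probability at most
$$2\binom{10k}{k-2}(1-1/e)^{9k}\le2(10e)^k(1-1/e)^{9k}\le2e^{-0.8k}.$$

Next apply Bernstein's inequality to the column averages of $X$ and to $\bar X$. With probability $1-O(1/k)$, every column average of $r$ is $1\pm O(\sqrt{\log k/k})$.

Suppose both events occur. Then every maximizer is an equalizer. The human acts uniformly, and the return is a mixture of column averages. This proves the first claim.

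Against any $w$, a Boltzmann-rational human does at least as well as a uniform one. The return is therefore at least the smallest column average, which proves the second claim.

Finally, against the constant assistant the expected return tends to $\mathbb E\max_ar(a,1)$ as $\beta\to\infty$. By independence of $r$ and $\bar X$, this equals $\mathbb E\max_aX(a,1)=\sum_{i\le k}1/i$. ∎
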